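# Minimax range-based volatility estimation under arbitrary bounded noise

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C14, C22, C58

**Keywords:** Integrated variance; Spot volatility; Range-based estimation; Microstructure noise; Minimax efficiency

**Abstract.** We determine how precisely volatility can be estimated when microstructure noise is only known to be non-anticipating and bounded by a given $\varepsilon$. The efficient price is a continuous Itô process whose coefficients are bounded and $\kappa$-Hölder in mean square, with volatility bounded away from zero. Precision is measured by the half-width of an equal-tailed, fixed-length confidence interval. As $\varepsilon\to0$, the local minimax half-width for the integrated variance $V$, over all estimators based on the complete price record, is asymptotic to $(8z\varepsilon V^{3/2}/\gamma)^{1/2}$, where $z$ is the normal critical value. If $\kappa<1/2$, or if $\kappa=1/2$ and the Hölder constant is large enough, then $\gamma=\sqrt3$, and a sum of high–low ranges over price swings attains the bound. If $\kappa>1/2$, then $\gamma=\pi$, and a nonlinear filter comes arbitrarily close to it. The minimax rate for the spot variance is $\varepsilon^{2\kappa/(4\kappa+1)}$.

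## 1. Introduction

Volatility is measured from prices that differ from the efficient price by small amounts. The size of these differences can often be bounded, for instance by the bid–ask spread. Their dynamics are much harder to pin down. Applied researchers therefore tend to sample every few minutes and ignore the noise that remains.

Highs and lows recover part of the information lost by coarse sampling, as Parkinson (1980) and Garman and Klass (1980) showed. Christensen and Podolskij (2007) brought this idea to intraday data. Bollerslev, Li and Li (2024), henceforth BLL, derive the minimum-risk equivariant estimator of spot volatility from a candlestick, meaning the open, high, low and close of a short interval. They deliberately leave the noise unmodeled. In their footnotes 4 and 8 they raise the question of using finer data, and they caution that efficiency claims would then rest on noise assumptions that are hard to defend.

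This leaves the underlying question open. If we refuse to model the noise, what is the best use of the whole price record? In particular, is there any sense in which ranges are the right statistics?

We answer these questions when the observed log price stays within $\varepsilon$ of the efficient one. Apart from being non-anticipating, the noise is arbitrary. The efficient price is a continuous Itô process with bounded coefficients that are $\kappa$-Hölder in mean square, and its volatility is bounded away from zero. Among equal-tailed, fixed-length confidence intervals for the integrated variance $V$ that are valid locally uniformly, the shortest has half-width asymptotic to

$$
\Big(\frac{8z}{\gamma}\,\varepsilon V^{3/2}\Big)^{1/2},\qquad
\gamma=\begin{cases}\sqrt3,&\kappa<1/2,\\ \pi,&\kappa>1/2.\end{cases}
$$

The value $\sqrt3$ also applies at the Brownian smoothness $\kappa=1/2$ once the Hölder constant exceeds an explicit level.

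When $\gamma=\sqrt3$, a range-based estimator is optimal among all procedures. Its ranges are taken between successive turning points of the price, as on a Kagi chart, instead of over fixed time intervals. When $\gamma=\pi$, a nonlinear filter does better. We also find the minimax rate for spot variance, and the exact constant for estimation from a short window. Finally, when the efficient price is a continuous local martingale, the swing ranges give finite-sample confidence bounds with no assumption on volatility.

Existing optimality theory specifies the law of the noise. Gloter and Jacod (2001) and Reiß (2011) obtain sharp bounds for independent Gaussian errors, and Bibinger, Jirak and Reiß (2016) obtain the optimal rate for one-sided errors. Other work allows contamination through a Markov kernel (Li and Mykland, 2007), endogenous rounding (Robert and Rosenbaum, 2011), or serial dependence (Jacod, Li and Zheng, 2019; Da and Xiu, 2021). In each case, structure is used to remove the bias. Here the bias cannot be removed and must be traded against variance. We know of no earlier efficiency bound for this problem. Our criterion is that of Huber (1968), and our intervals allow for worst-case bias as in Donoho (1994) and Armstrong and Kolesár (2018). Chao and Dobriban (2023) study related perturbation models for classical estimation problems.

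Several ingredients come from elsewhere. The sum of swing ranges is the *truncated variation*. Łochowski and Miłoś (2013) prove its law of large numbers and, for diffusions, its central limit theorem, both without noise. They also prove the perturbation inequality (2.4) below. Its link to reflected paths appears in Łochowski and Ghomrani (2015), and Pastukhov (2005) proposed volatility measures based on Kagi charts. One of our least favorable models adapts the cubic shadow price of Kallsen and Muhle-Karbe (2015). The other model, and our filter, use the tangent rule with which Lifshits and Setterqvist (2015) track a Brownian motion inside a strip. Our contribution is the matching upper and lower bounds, including the change of constant at $\kappa=1/2$.

Section 2 gives the setting and results. Section 3 illustrates their magnitude, and Section 4 concludes. Proofs are in the Appendix.

## 2. Volatility estimation under unmodeled noise

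### 2.1. Setting and optimality criterion

On a filtered probability space, the efficient log price and its integrated variance are

$$
X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s,\quad 0\le t\le1,\qquad V=\int_0^1\sigma_t^2\,dt. \tag{2.1}
$$

Here $W$ is a Brownian motion, and $b,\sigma$ are càdlàg and adapted. We observe the whole path of a process $Y$.

**Assumption 1.** $Y$ is càdlàg and adapted, and $|Y_t-X_t|\le\varepsilon$ for all $t$, where $\varepsilon$ is known.

For example, $Y$ may be the log mid-quote and $\varepsilon$ a bound on the half-spread. The existence of a frictionless price between bid and ask is, under technical conditions, what absence of arbitrage means in such a market (Jouini and Kallal, 1995). The noise may be endogenous, nonstationary and persistent. Rounding and staleness count as noise.

**Assumption 2.** For constants $\kappa\in(0,1]$ and $K>1$, and all $s,t$,

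$$
|b_t|\le K,\qquad K^{-1}\le\sigma_t\le K,\qquad \|\sigma_t-\sigma_s\|_2+\|b_t-b_s\|_2\le K|t-s|^\kappa .
$$

Here $\|\cdot\|_2$ is the $L^2(\mathbb P)$ norm. This is the localized form of Assumption 1 in BLL, with an added continuity condition on the drift and without price jumps. Comment 2 treats jumps.

Let $\mathcal M_\varepsilon$ be the class of all models satisfying both assumptions. An estimator $T$ is any measurable, possibly randomized, function of $Y$. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. The risk of $T$ over a class $\mathcal C$ is

$$
\rho(T;\mathcal C)=\inf\Big\{r\ge0:\ \sup_{\mathcal C}\mathbb P(T-V>r)\le\alpha,\ \ \sup_{\mathcal C}\mathbb P(T-V<-r)\le\alpha\Big\}. \tag{2.2}
$$

Thus $\rho$ is the half-width of the shortest equal-tailed, fixed-length interval of level $1-2\alpha$ centered at $T$.

As usual in efficiency theory, we localize the estimand. Fix $v\in(K^{-2},K^2)$, and let $\eta_\varepsilon\to0$ with $\eta_\varepsilon/\sqrt\varepsilon\to\infty$. Then $\mathcal M_\varepsilon(v)$ consists of the models in $\mathcal M_\varepsilon$ with $|V-v|\le\eta_\varepsilon$ almost surely. The volatility path itself is not localized.

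All limits are taken as $\varepsilon\to0$. We call a family of models, one from each $\mathcal M_\varepsilon$, *convergent* if either $X$ and its filtration do not depend on $\varepsilon$, or $V$ tends in probability to a constant.

### 2.2. An estimator based on price swings

For a path $y$ and a threshold $c>0$, define

$$
R_c(y)=\sup_{n}\ \sup_{0\le t_0<\dots<t_n\le1}\ \sum_{i=1}^n\big(|y_{t_i}-y_{t_{i-1}}|-c\big)^+,\qquad S_c=c\,R_c(Y), \tag{2.3}
$$

and set $S_0=0$. We call $S_c$ the *swing estimator*.

It can be computed in one pass. Declare a turning point whenever the price retreats by $c$ from its latest high or low. Then $R_c$ is the sum, over the resulting swings, of high minus low minus $c$ (Łochowski and Miłoś, 2013, Section 2.1).

Noise changes each increment by at most $2\varepsilon$. Hence, for $c>2\varepsilon$,

$$
R_{c_+}(X)\le R_c(Y)\le R_{c_-}(X),\qquad c_\pm=c\pm2\varepsilon. \tag{2.4}
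$$

**Theorem 1.** *(a) Let $X$ be any continuous local martingale, let $V=\langle X\rangle_1$, and let Assumption 1 hold. Fix $c>2\varepsilon$ and $u\in(0,1)$, and put $\ell=\log(1/\alpha)/(2u)$. Each of the inequalities*

$$
V\ge\frac{c_-R_c(Y)-\ell c_-^2}{1+u},\qquad V\le\frac{c_+R_c(Y)+(\ell+1)c_+^2}{1-u}
$$

*holds with probability at least $1-\alpha$.*

*(b) Let $c=\theta\sqrt\varepsilon$ with $\theta>0$ fixed. Along any convergent family there are variables $\xi_\varepsilon\Rightarrow N(0,1)$ such that*

$$
\big|S_c-V-c\,(V/3)^{1/2}\xi_\varepsilon\big|\le 2\varepsilon V/c+o_p(\sqrt\varepsilon).
$$

*Neither part requires $Y$ to be adapted.*

**Comment 1.** By (b), the interval $S_c\pm\{2\varepsilon S_c/c+zc(S_c/3)^{1/2}\}$ misses $V$ on each side with asymptotic probability at most $\alpha$. Minimizing its length suggests the threshold

$$
\hat c=\big(2\varepsilon\,(3\hat V)^{1/2}/z\big)^{1/2},\qquad \hat V=S_{\sqrt\varepsilon}. \tag{2.5}
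$$

**Comment 2.** Suppose $Y$ is within $\varepsilon$ of $X+J$, where $J$ is a fixed pure-jump process of finite variation. Remove from $Y$ every jump larger than $4\varepsilon$ in absolute value. The resulting path is $X$, plus the original noise, plus a process of total variation at most $\sum_t\min(|\Delta J_t|,6\varepsilon)\to0$. Adding a path changes $R_c$ by at most its total variation. So (b) continues to hold.

### 2.3. Optimal estimation of integrated variance

Our second estimator tracks the price with a filter and reads volatility from the tracking error. For $a>0$, let $\psi$ solve

$$
\psi'=q(\psi),\quad\psi(0)=0,\qquad q(y)=1+2\int_0^{|y|}\min\{x,(2a-x)^+\}\,dx .
$$

Then $\psi$ is odd and equals $\tan$ on $[-\arctan a,\arctan a]$. Also $1\le\psi'\le1+2a^2$, and $\psi''$ is bounded and Lipschitz. Put $\Psi(x)=\int_0^x\psi$, let $p$ be the probability density proportional to $e^{-2\Psi}$, and set

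$$
m=\int\psi'p,\qquad B_a=2p(0)/m,\qquad D_a=(2/m)^{1/2}.
$$

The filter needs a pilot estimate $\tilde\sigma_t^2$. Split time into blocks of length $h=\varepsilon^{2/3}$. On the first block set $\tilde\sigma_t^2=1$. On each later block, compute $S_c/h$ from the preceding block with $c=\varepsilon^{2/3}$, and clip it to $[K^{-2},K^2]$.

Given a scale $\lambda>0$, solve the ordinary differential equation

$$
\frac{dF_t}{dt}=\frac{\tilde\sigma_t^2}{\lambda}\,\psi(Z_t),\qquad Z_t=\frac{Y_t-F_t}{\lambda},\qquad F_0=Y_0 .
$$

The *tangent estimator* is

$$
T_{a,\lambda}=\int_0^1\tilde\sigma_t^2\Big(1+\frac{2\psi(Z_t)^2-\psi'(Z_t)}{m}\Big)dt. \tag{2.6}
$$

Write $r_\gamma(v)=(8zv^{3/2}/\gamma)^{1/2}$. The following is our main result.

**Theorem 2.** *(a) Suppose that $\kappa<1/2$, or that $\kappa=1/2$ and $K\ge7z\sqrt v$. Then*

$$
\lim_{\varepsilon\to0}\ \varepsilon^{-1/2}\inf_T\rho\big(T;\mathcal M_\varepsilon(v)\big)=r_{\sqrt3}(v).
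$$

*The limit is attained by $S_{\hat c}$, which does not depend on $v$, $\kappa$ or $K$.*

*(b) Suppose that $\kappa>1/2$. Then*

$$
\lim_{\varepsilon\to0}\ \varepsilon^{-1/2}\inf_T\rho\big(T;\mathcal M_\varepsilon(v)\big)=r_{\pi}(v).
$$

*The same limit holds over the subclass with constant volatility and zero drift. For large $a$, the estimator $T_{a,\lambda}$ with $\lambda^2=B_a\varepsilon\sqrt v/(zD_a)$ comes arbitrarily close to it.*

**Comment 3.** The change at $\kappa=1/2$ has a simple explanation. The informative price moves have size $\sqrt\varepsilon$ and last a time of order $\varepsilon$. During one move, volatility can change by $\varepsilon^\kappa$, which is negligible against the error $\sqrt\varepsilon$ only if $\kappa>1/2$. The tangent estimator gains by weighting the phases of a move unequally. Rough volatility can exploit those weights, whereas the swing estimator weights all phases equally.

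**Comment 4.** In both least favorable constructions, the law of $Y$ is equivalent to that of $\sqrt v\,W$. Its realized variance therefore converges to $v$ as sampling becomes finer. A flat signature plot does not exclude the noise that determines the bound.

**Comment 5.** For $\kappa=1/2$ and $K<7z\sqrt v$, the proof confines the normalized minimax risk asymptotically to $[r_\pi(v),r_{\sqrt3}(v)]$. We do not determine the constant in that case.

### 2.4. Optimal estimation of spot variance

Fix $t_0\in(0,1)$. Define $\rho_0$ by (2.2) with $\sigma_{t_0}^2$ in place of $V$. Write $S_c(I)$ for the swing estimator computed on an interval $I$.

**Theorem 3.** *Let $\kappa\in(0,1]$ and $h_\varepsilon=\varepsilon^{2/(4\kappa+1)}$.*

*(a) The minimax risk $\inf_T\rho_0(T;\mathcal M_\varepsilon)$ is of exact order $\varepsilon^{2\kappa/(4\kappa+1)}$. This order is attained by $S_c([t_0,t_0+h_\varepsilon])/h_\varepsilon$ with $c^2=\varepsilon h_\varepsilon^{1/2}$.*

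*(b) Let $\Delta=o(h_\varepsilon)$ satisfy $\bar\varepsilon\equiv\varepsilon/\sqrt\Delta\to0$. Let $\mathcal C$ consist of the models in $\mathcal M_\varepsilon$ with $|\sigma_{t_0}^2-v|\le\eta_{\bar\varepsilon}$ almost surely. Among estimators based on the increments of $Y$ within $[t_0,t_0+\Delta]$,*

$$
\lim_{\varepsilon\to0}\ \bar\varepsilon^{-1/2}\inf_T\rho_0(T;\mathcal C)=r_\pi(v).
$$

**Comment 6.** The condition $\varepsilon=o(\sqrt\Delta)$ is the small-noise condition under which BLL justify their estimators. One candlestick leaves an error of order one. Part (b) shows that the full record of the same short window reduces the error to order $\bar\varepsilon^{1/2}$, and no further, with no model for the noise dynamics.

### 2.5. Risk comparisons

A first-order calculation places familiar estimators on the same scale. It is only illustrative, and no theorem relies on it.

Take constant volatility and bars of length $\Delta$. Sum over the bars a statistic $f(w,|r|)$ that is homogeneous of degree two in the range $w$ and the return $r$. Noise can move the high, the low and the close by $\varepsilon$ each. The leading bias is then $B\varepsilon(V/\Delta)^{1/2}$, where $B=2\mathbb E|\partial_wf|+\mathbb E|\partial_{|r|}f|$ is evaluated for standard Brownian motion. If the standard deviation is $DV\sqrt\Delta$, optimizing over $\Delta$ gives half-width $r_\gamma(V)\sqrt\varepsilon$ with $\gamma=2/(BD)$.

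**Table 1.** Half-widths at each estimator's best tuning.

| Estimator | $B$ | $D^2$ | $\gamma$ | Relative half-width |
|---|---|---|---|---|
| Realized variance | 1.60 | 2 | 0.89 | 1.40 |
| Garman–Klass (simplified) | 3.81 | 0.27 | 1.01 | 1.31 |
| Parkinson | 2.30 | 0.41 | 1.36 | 1.13 |
| Swing | | | $\sqrt3$ | 1 |
| Tangent ($a\to\infty$) | | | $\pi$ | 0.74 |

*Note:* The first three rows use the first-order calculation. The last two follow from Theorems 1 and 2.

On this calculation, the usual ranking of Garman–Klass and Parkinson is reversed. The negative weight on the return lowers the variance, but it raises the sensitivity to noise by more.

## 3. A numerical illustration

We evaluate the asymptotic formulas for a 390-minute day with 1% daily volatility, a noise bound of half a basis point, and a 90% interval.

The optimal threshold is about 10 basis points. This produces about $V/c^2\approx95$ swings, or one every four minutes, close to the sampling interval favored in practice. The optimal half-width is 19.5% of $V$ when $\gamma=\sqrt3$, and 14.5% when $\gamma=\pi$.

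For comparison, BLL report a variance of 0.259 for their unbiased single-candlestick estimator. Averaging 78 five-minute candlesticks under constant volatility, and ignoring noise, gives a nominal half-width of 9.5%. This is below both bounds. At this spread, the formulas indicate that such precision requires some knowledge of the noise beyond its size. With a noise bound of 0.1 basis points, the two optimal half-widths fall to 8.7% and 6.5%.

## 4. Concluding remarks

A sharp efficiency theory for volatility is possible when the noise is only known to be bounded and non-anticipating. For integrated variance under the conditions of Theorem 2(a), it selects a range-based estimator from among all functions of the price record.

Natural next steps are time-varying spreads, covariances between assets, and the constant left open in Comment 5.

## Appendix A. Proofs

Throughout, $\varepsilon$ is small. The constant $C$ may depend on fixed quantities such as $K$, $v$ and $a$, but not on $\varepsilon$ or on the model.

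**Lemma A.1.** *Along a convergent family, let $f=f^\varepsilon$ be continuous and adapted, with $\sup_t\|f_t\|_2\le C$ and*

$$
\sup_t\mathbb E\Big|\int_0^tf_s\sigma_s^2ds\Big|+\sup_t\mathbb E\Big|\int_0^t(f_s^2-1)\sigma_s^2ds\Big|\to0 .
$$

*Then $V^{-1/2}\int_0^1f\,dX\Rightarrow N(0,1)$.*

**Proof.** Let $w$ be $1/\sigma$ or $b/\sigma^2$. It is bounded and $\kappa$-Hölder in mean square. Freezing $w$ on a grid of mesh $1/n$ gives

$$
\mathbb E\Big|\int_0^twf\sigma^2ds\Big|\le Cn^{-\kappa}+Cn\sup_{t'}\mathbb E\Big|\int_0^{t'}f\sigma^2ds\Big| .
$$

Let $\varepsilon\to0$ and then $n\to\infty$. It follows that $\int_0^1fb\,ds\to0$ in probability, and that $M=\int f\sigma\,dW$ satisfies $\langle M,W\rangle_t\to0$. By hypothesis, $\langle M\rangle_t-\int_0^t\sigma^2ds\to0$ as well.

If $V$ tends to a constant, the claim follows by writing $M$ as a time-changed Brownian motion. If $X$ is fixed, note that $M$ is orthogonal to every bounded martingale orthogonal to $W$. By Theorem IX.7.3 of Jacod and Shiryaev (2003), these bracket conditions imply that $M_1$ converges stably to a centered mixed normal variable with variance $V$. □

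For $c=2\beta>0$, the two-sided Skorokhod map (Kruk et al., 2007) gives a unique continuous adapted decomposition

$$
X-X_0=H+A,\qquad H_0=A_0=0,\qquad|H|\le\beta .
$$

The process $A$ has finite total variation $|A|_1$ on $[0,1]$. It increases only when $H=\beta$ and decreases only when $H=-\beta$. We write $H^c$ when the threshold matters, and put $N^c=2\int_0^1H^c\,dX$.

**Lemma A.2.** *Let $X$ be a continuous semimartingale and $V=\langle X\rangle_1$.*

*(i) $V+N^c-c^2\le cR_c(X)\le V+N^c$.*

*(ii) $|H^c-H^{c'}|\le|c-c'|/2$, and $|H_t-H_s|$ is at most the range of $X$ over $[s,t]$.*

*(iii) Under Assumption 2, if $g$ is continuous with $\int_{-1}^1g=0$ and $\beta\le1$, then $\sup_t\mathbb E|\int_0^tg(H_s/\beta)\sigma_s^2ds|\le C\beta$.*

**Proof.** (i) Since $|X_t-X_s|-c\le|A_t-A_s|$, we have $R_c(X)\le|A|_1$.

For the converse, continuity of $H$ splits the set $\{|H|=\beta\}$ into finitely many consecutive groups of alternating sign. Let $t_j$ be the last point of group $j$, and let $t_0=0$. Then $A$ is monotone on each $[t_{j-1},t_j]$ and constant after the last $t_j$. The difference $|X_{t_j}-X_{t_{j-1}}|-|A_{t_j}-A_{t_{j-1}}|$ equals $\beta$ for $j=1$ and $c$ for $j\ge2$. Hence $R_c(X)\ge|A|_1-\beta$.

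Itô's formula gives $H_1^2=N^c-c|A|_1+V$, and (i) follows.

(ii) Let primes refer to $c'$. Whenever $A-A'=H'-H>|\beta-\beta'|$, we have $H<\beta$ and $H'>-\beta'$, so $A-A'$ cannot increase. Thus $A-A'\le|\beta-\beta'|$ throughout, and symmetry gives the first claim.

Suppose next that $H_t>H_s$, and let $s'$ be the last time in $[s,t]$ at which $H=H_s$. On $(s',t]$ we have $H>-\beta$, so $A$ does not decrease. Therefore $H_t-H_s\le X_t-X_{s'}$. The case $H_t<H_s$ is symmetric.

(iii) Choose $\chi$ with $\chi''=2g$ and $\chi'(\pm1)=0$. Itô's formula gives

$$
g(H/\beta)\sigma^2dt=\beta^2d\chi(H/\beta)-\beta\chi'(H/\beta)\,dX ,
$$

and the bound follows on integrating. □

**Proof of Theorem 1.** By (2.4) and Lemma A.2(i),

$$
c_-R_c(Y)\le V+N^{c_-},\qquad c_+R_c(Y)\ge V+N^{c_+}-c_+^2. \tag{A.1}
$$

(a) For any threshold $c$, the local martingale $2\int H^c\,dX$ has terminal bracket at most $c^2V$. Apply Markov's inequality to its exponential supermartingale with parameter $\pm2u/c^2$. For either sign, $\pm N^c\le uV+\ell c^2$ with probability at least $1-\alpha$. Use this at $c_-$ and $c_+$ in (A.1).

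(b) Lemma A.2(ii) gives

$$
\|N^c-N^{c'}\|_2\le C|c-c'|. \tag{A.2}
$$

Also $c/c_\mp=1\pm2\varepsilon/c+O(\varepsilon)$ and $N^c=O_p(\sqrt\varepsilon)$. So (A.1) yields

$$
|S_c-V-N^c|\le2\varepsilon V/c+O_p(\varepsilon).
$$

By Lemma A.2(iii), with $g(x)=x$ and $g(x)=3x^2-1$, Lemma A.1 applies to $f=\sqrt3H/\beta$. Hence $\xi_\varepsilon=N^c/\{c(V/3)^{1/2}\}\Rightarrow N(0,1)$. □

We record a local version of (A.1). Let $\omega(h)=\sup_{|t-s|\le h}\|\sigma_t-\sigma_s\|_2$. On an interval $I$ of length $h$, the analogue of $N^c$ has $L^2$ norm at most $Cc\sqrt h$. Therefore, if $4\varepsilon\le c\le\sqrt h$ and $t$ is within distance $h$ of $I$,

$$
\|S_c(I)/h-\sigma_t^2\|_2\le C\big(\varepsilon/c+c/\sqrt h+\omega(2h)\big). \tag{A.3}
$$

Theorem 2 needs three more lemmas. Lemma A.3 analyzes the tangent estimator. Lemma A.4 reduces the lower bounds to a pair of models, and Lemma A.5 constructs such a pair with deterministic volatility.

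**Lemma A.3.** *Fix $a,\theta>0$ and let $\lambda=\theta\sqrt\varepsilon$. Consider a convergent family with*

$$
\omega(\varepsilon)=o(\sqrt\varepsilon),\qquad\omega(2\varepsilon^{2/3})=O(\varepsilon^{1/3}). \tag{A.4}
$$

*There are variables $\xi_\varepsilon\Rightarrow N(0,1)$ such that*

$$
|T_{a,\lambda}-V-D_a\lambda\sqrt V\,\xi_\varepsilon|\le B_a\varepsilon V/\lambda+o_p(\sqrt\varepsilon).
$$

*Moreover, $\limsup_{a\to\infty}B_aD_a\le2/\pi$.*

**Proof.** *Step 1: moment bounds.* By (A.3) and (A.4), $\|\tilde\sigma_t^2-\sigma_t^2\|_2\le C\varepsilon^{1/3}$ after the first block. Hence

$$
\mathbb E\int_0^1(\tilde\sigma_t^2-\sigma_t^2)^2dt\le C\varepsilon^{2/3}. \tag{A.5}
$$

Put $U=(X-F)/\lambda$ and $\zeta=Z-U$. Then $|\zeta|\le\varepsilon/\lambda=O(\sqrt\varepsilon)$ and $|U_0|\le1$. Because $Y$ is adapted, $U$ is a continuous semimartingale, with

$$
dU=\lambda^{-1}dX-\lambda^{-2}\tilde\sigma^2\psi(U+\zeta)\,dt .
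$$

Since $x^3\psi(x+\zeta)\ge x^4-C|x|^3$, the drift of $U^4$ is at most $\lambda^{-2}(C-U^4/C)$. Applying Itô's formula to $e^{t/(C\lambda^2)}U_t^4$ and localizing gives $\sup_t\mathbb EU_t^4\le C$.

*Step 2: averaging.* Let $g$ be continuous, with $|g(x)|\le C(1+|x|)$ and $\int gp=0$. Define $\chi(0)=0$ and

$$
\chi'(x)=\frac2{p(x)}\int_{-\infty}^xgp=-\frac2{p(x)}\int_x^\infty gp ,
$$

so that $\chi''/2-\psi\chi'=g$.

For $x,y\ge0$ we have $\psi(x)\ge x$ and $\Psi(x+y)-\Psi(x)\ge y^2/2$. Consequently

$$
\int_x^\infty p\le Cp(x),\qquad\psi(x)\int_x^\infty p\le\int_x^\infty\psi p=p(x)/2 ,
$$

and symmetric bounds hold for $x\le0$. Thus $\chi'$ is bounded and $\chi''$ grows at most linearly. If $g$ is bounded, so are $\psi\chi'$ and $\chi''$.

Itô's formula gives

$$
\tilde\sigma^2g(U)\,dt=\lambda^2d\chi(U)-\lambda\chi'(U)\,dX-\tfrac12(\sigma^2-\tilde\sigma^2)\chi''(U)\,dt+\tilde\sigma^2\{\psi(Z)-\psi(U)\}\chi'(U)\,dt. \tag{A.6}
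$$

The last integrand is $O(\sqrt\varepsilon)$ uniformly. By Step 1 and the Cauchy–Schwarz inequality,

$$
\sup_t\mathbb E\Big|\int_0^t\tilde\sigma^2g(U)\,ds\Big|+\sup_t\mathbb E\Big|\int_0^t\sigma^2g(U)\,ds\Big|\le C\varepsilon^{1/3}. \tag{A.7}
$$

*Step 3: the pilot has no first-order effect.* Take $g=\psi'-m$, which is bounded. We claim that

$$
\mathbb E\Big|\int_0^1(\sigma^2-\tilde\sigma^2)g(U)\,dt\Big|\le C\big(\omega(\varepsilon)+\varepsilon^{2/3}\big)=o(\sqrt\varepsilon). \tag{A.8}
$$

Replacing $\sigma_t$ by $\bar\sigma_t=\sigma_{\varepsilon\lfloor t/\varepsilon\rfloor}$ costs at most $C\omega(\varepsilon)$. It remains to bound $\int w\,\tilde\sigma^2g(U)\,dt$, where $w=\bar\sigma^2/\tilde\sigma^2-1$. This is a bounded adapted step process with $\mathbb E\int w^2dt\le C\varepsilon^{2/3}$.

The jumps of $w$ occur at deterministic times. There are at most $1/\varepsilon$ jumps of $\bar\sigma$, each of $L^2$ norm at most $\omega(\varepsilon)$. There are at most $\varepsilon^{-2/3}$ jumps of $\tilde\sigma^2$, and all but the first have norm at most $C\varepsilon^{1/3}$. Hence

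$$
\sum_t\|\Delta w_t\|_2\le C\big(\omega(\varepsilon)/\varepsilon+\varepsilon^{-1/3}\big).
$$

Now integrate $w$ against (A.6). Summation by parts and the bound $\|\chi(U_t)\|_2\le C$ show that the first term has $L^1$ norm at most $C(\omega(\varepsilon)+\varepsilon^{2/3})$. The second and fourth terms are $O(\varepsilon^{5/6})$ in $L^1$. The third is $O(\varepsilon^{2/3})$, by (A.5) and the boundedness of $\chi''$. This proves (A.8).

*Step 4: expansion.* Itô's formula also gives

$$
2\tilde\sigma^2\psi(U)\psi(Z)\,dt=2\lambda\psi(U)\,dX+\sigma^2\psi'(U)\,dt-2\lambda^2d\Psi(U). \tag{A.9}
$$

Put $\Lambda=2\psi\psi'-\psi''$. By Taylor's theorem,

$$
2\psi(Z)^2-\psi'(Z)=2\psi(U)\psi(Z)-\psi'(U)+\zeta\Lambda(U)+O\big(\varepsilon(1+|U|)\big).
$$

Substituting both identities into (2.6), we obtain

$$
m(T_{a,\lambda}-V)=2\lambda\int_0^1\psi(U)\,dX+\int_0^1(\sigma^2-\tilde\sigma^2)(\psi'(U)-m)\,dt+\int_0^1\tilde\sigma^2\zeta\Lambda(U)\,dt+O_p(\varepsilon).
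$$

For the first term, apply Lemma A.1 to $f=(2/m)^{1/2}\psi(U)$. Its first averaging condition is (A.7) with $g=\psi$. For the second, (A.9) and Step 1 show that $\int_0^t\sigma^2\{2\psi(U)^2-\psi'(U)\}ds\to0$ in $L^1$, uniformly in $t$. We then use (A.7) with $g=\psi'-m$. So the first term equals $mD_a\lambda\sqrt V\,\xi_\varepsilon$ with $\xi_\varepsilon\Rightarrow N(0,1)$.

The second term is $o_p(\sqrt\varepsilon)$ by (A.8).

By (A.7) with $g=|\Lambda|-\int|\Lambda|p$, the third term is at most $(\varepsilon/\lambda)\{V\int|\Lambda|p+o_p(1)\}$ in absolute value. Now

$$
(\psi'p)'=-\Lambda p=\{q'(\psi)-2\psi\}\psi'p\le0\quad\text{on }[0,\infty).
$$

The function $\psi'p$ is even and vanishes at infinity, so $\int|\Lambda|p=2p(0)=mB_a$. This proves the expansion.

*Step 5: the constants.* Let $x_a=\arctan a$. On $[-x_a,x_a]$ we have $e^{-2\Psi}=\cos^2$ and $\psi'p=p(0)$. Hence $m\ge2x_ap(0)$. Outside that interval $|\psi|\ge a$, so $1/p(0)\le\pi/2+1/a$. Therefore

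$$
B_a\le1/x_a\to2/\pi,\qquad D_a^2\le(\pi/2+1/a)/x_a\to1. \qquad\square
$$

For the lower bounds, let $W$ be a Brownian motion under $\mathbb P_0$ and set $Y=\sqrt v\,W$. We construct adapted processes $X^\pm$ with

$$
|X^\pm-Y|\le\varepsilon,\qquad dX^\pm=\sigma^\pm(dW-\vartheta^\pm dt), \tag{A.10}
$$

such that $L_\pm=\exp\{\int_0^1\vartheta^\pm dW-\frac12\int_0^1(\vartheta^\pm)^2dt\}$ has mean one. Let $d\mathbb P_\pm=L_\pm\,d\mathbb P_0$. By Girsanov's theorem, $W^\pm=W-\int\vartheta^\pm dt$ is a Brownian motion under $\mathbb P_\pm$. So $(X^\pm,Y)$ under $\mathbb P_\pm$ is a driftless model satisfying Assumption 1. Denote its integrated variance by $V^\pm$.

**Lemma A.4.** *Suppose both models belong to a class $\mathcal C$. Suppose also that, under $\mathbb P_0$, for some $\mu\in(0,z)$ and $d>0$,*

$$
\log L_\pm=\pm\mu\xi_\varepsilon-\mu^2/2+o_p(1),\quad\xi_\varepsilon\Rightarrow N(0,1),\qquad V^\pm=v\pm d\sqrt\varepsilon+o_p(\sqrt\varepsilon).
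$$

*Then $\liminf\varepsilon^{-1/2}\inf_T\rho(T;\mathcal C)\ge d$.*

**Proof.** Fix $r\in(0,d)$ and let $E=\{V^+>v+r\sqrt\varepsilon,\ V^-<v-r\sqrt\varepsilon\}$. Then $\mathbb P_0(E)\to1$. For any $T$, splitting $E$ according to whether $T\le v$ gives

$$
\mathbb P_+(T-V^+<-r\sqrt\varepsilon)+\mathbb P_-(T-V^->r\sqrt\varepsilon)\ge\mathbb E_0[\min(L_+,L_-)1_E].
$$

The right side does not depend on $T$. By Fatou's lemma, its lower limit is at least $\mathbb Ee^{-\mu|\xi|-\mu^2/2}=2\Phi(-\mu)>2\alpha$, where $\xi\sim N(0,1)$. So for small $\varepsilon$, every $T$ has $\rho(T;\mathcal C)\ge r\sqrt\varepsilon$. □

**Lemma A.5.** *Let $I\subset[0,1]$ be a closed interval. Let $\delta:[0,1]\to[0,\bar\delta]$ be deterministic, Lipschitz and zero outside $I$. Put $\lambda=2\varepsilon/(\pi\bar\delta)$, and assume $\bar\delta\le1/4$ and $\lambda^2\|\delta'\|_\infty\le v/16$. Then there is a pair (A.10) with $\sigma^\pm=\sqrt v(1\pm\delta)$, $\mathbb E_0L_\pm=1$, and*

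$$
\mathbb E_0[L_\pm\log L_\pm]\le C|I|\big(\bar\delta^2/\lambda^2+\lambda^2\|\delta'\|_\infty^2\big), \tag{A.11}
$$

*where $C$ depends only on $v$.*

**Proof.** Let $Q$ be continuous, zero up to the left end of $I$ and constant after its right end. On $I$ let it solve

$$
dQ=\lambda^{-1}dY-v\lambda^{-2}\tan Q\,dt .
$$

The scale function of this diffusion is $\tan$, so $Q$ never reaches $\pm\pi/2$. Set $X^\pm=Y\pm\lambda\delta Q$. Then (A.10) holds with

$$
\vartheta^\pm=\pm\frac{v\delta\lambda^{-1}\tan Q-\lambda\delta'Q}{\sqrt v\,(1\pm\delta)}\,1_I. \tag{A.12}
$$

Stop the density process at the first time $\tau_n$ at which $|\tan Q|=n$. Under the resulting probability measure, on $I$ and before $\tau_n$, the drift of $Q$ is

$$
-v\lambda^{-2}(1\pm\delta)^{-1}\big(\tan Q\pm\lambda^2\delta'Q/v\big).
$$

Since $|Q|\le|\tan Q|$, the drift of the nonnegative process $-\log\cos Q$ is at most

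$$
v\lambda^{-2}\big\{-\tfrac34\tan^2Q+\tfrac12(1+\tan^2Q)\big\}.
$$

It follows that $\int_{I\cap[0,\tau_n]}\tan^2Q\,dt$ has expectation at most $2|I|$ under that measure.

The entropy of the stopped density is half the expectation of $\int_0^{\tau_n\wedge1}(\vartheta^\pm)^2dt$ under the same measure. It therefore satisfies (A.11), uniformly in $n$. The stopped densities are thus uniformly integrable, which gives $\mathbb E_0L_\pm=1$. Fatou's lemma gives (A.11). □

**Proof of Theorem 2.** Any sequence of models drawn from the classes $\mathcal M_\varepsilon(v)$ is convergent. Limits of tail probabilities that hold along every such sequence therefore hold uniformly.

*Upper bound in (a).* This argument is valid for all $\kappa$ and $K$. Let $\theta_0^2=2\sqrt{3v}/z$. By Theorem 1(b), $\hat c/\sqrt\varepsilon\to\theta_0$ in probability.

Put $G(\theta)=\varepsilon^{-1/2}\{cR_c(X)-V\}$ with $c=\theta\sqrt\varepsilon$. This is continuous in $\theta$, because $R_c(X)$ is finite and convex in $c$. By Lemma A.2(i), $G(\theta)=\varepsilon^{-1/2}N^c+O(\sqrt\varepsilon)$, simultaneously over the dyadic subdivision points of $[\theta_0-\iota,\theta_0+\iota]$, for any $\iota<\theta_0$. By (A.2), the largest increment of $\varepsilon^{-1/2}N^c$ between neighboring points of level $n$ has $L^2$ norm at most $C\iota2^{-n/2}$. Summing over $n$ gives

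$$
\Big\|\sup_{|\theta-\theta_0|\le\iota}|G(\theta)-G(\theta_0)|\Big\|_2\le C(\iota+\sqrt\varepsilon).
$$

Hence $G((\hat c\pm2\varepsilon)/\sqrt\varepsilon)=G(\theta_0)+o_p(1)$. The pathwise inequality (2.4) now yields

$$
|\varepsilon^{-1/2}(S_{\hat c}-V)-G(\theta_0)|\le2v/\theta_0+o_p(1),\qquad G(\theta_0)\Rightarrow N(0,\theta_0^2v/3).
$$

Therefore

$$
\limsup\varepsilon^{-1/2}\rho\big(S_{\hat c};\mathcal M_\varepsilon(v)\big)\le2v/\theta_0+z\theta_0(v/3)^{1/2}=r_{\sqrt3}(v).
$$

*Lower bound in (a).* Fix $\mu\in(0,z)$ and set $\beta^2=\sqrt{3v}\,\varepsilon/(2\mu)$. Let $H$ be the reflected process on $[-\beta,\beta]$ driven by $Y=\sqrt v\,W$. Define

$$
X^\pm=Y\pm\varepsilon\varphi(H/\beta),\qquad\varphi(x)=(3x-x^3)/2 .
$$

We have $|\varphi|\le1$ on $[-1,1]$. Also $\varphi'(\pm1)=0$, so the reflection term drops out of Itô's formula. Thus (A.10) holds with

$$
\sigma^\pm=\sqrt v\Big\{1\pm\frac{3\varepsilon}{2\beta}\Big(1-\frac{H^2}{\beta^2}\Big)\Big\},\qquad\vartheta^\pm=\pm\sqrt3\,\mu\,\frac H\beta\,\frac{\sqrt v}{\sigma^\pm}.
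$$

The processes $\vartheta^\pm$ are bounded uniformly in $\varepsilon$, so $\mathbb E_0L_\pm=1$.

We check that both models lie in $\mathcal M_\varepsilon(v)$. The bounds on $\sigma^\pm$ and $V^\pm$ follow from $|\sigma^\pm-\sqrt v|\le C\sqrt\varepsilon$. For the Hölder condition, note that

$$
|\sigma_t^\pm-\sigma_s^\pm|\le2\sqrt3\,\mu\,|H_t-H_s| .
$$

Under $\mathbb P_\pm$, the process $Y$ is $\sqrt v\,W^\pm$ plus a bounded drift. The range of a standard Brownian motion over a time $\tau$ has $L^2$ norm at most $2\sqrt\tau$. By Lemma A.2(ii), with $\tau=|t-s|$,

$$
\|\sigma_t^\pm-\sigma_s^\pm\|_2\le\min\big\{4\sqrt3\,\mu\sqrt{v\tau}+C\tau,\ C\sqrt\varepsilon\big\}.
$$

If $\kappa<1/2$, this is at most $C\varepsilon^{1/2-\kappa}\tau^\kappa\le K\tau^\kappa$. If $\kappa=1/2$, use the first bound for $\tau\le\sqrt\varepsilon$ and the second otherwise. The result is at most $(4\sqrt3\,\mu\sqrt v+C\varepsilon^{1/4})\sqrt\tau\le K\sqrt\tau$, because $4\sqrt3<7$.

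Under $\mathbb P_0$, Lemmas A.1 and A.2(iii) give $\int_0^1(H/\beta)^2dt\to1/3$ and $\sqrt3\int_0^1(H/\beta)\,dW\Rightarrow N(0,1)$. So the likelihood expansion in Lemma A.4 holds, and

$$
V^\pm=v\pm2\varepsilon v/\beta+o_p(\sqrt\varepsilon).
$$

Lemma A.4 applies with $d^2=4\varepsilon v^2/\beta^2=8\mu v^{3/2}/\sqrt3$. Now let $\mu\uparrow z$.

*Upper bound in (b).* Condition (A.4) holds because $\kappa>1/2$. With the stated $\lambda$, Lemma A.3 gives

$$
\limsup\varepsilon^{-1/2}\rho\big(T_{a,\lambda};\mathcal M_\varepsilon(v)\big)\le2\big(zB_aD_av^{3/2}\big)^{1/2}.
$$

As $a\to\infty$, the upper limit of the right side is at most $r_\pi(v)$.

*Lower bound in (b).* Fix $\mu\in(0,z)$. Use Lemma A.5 with $I=[0,1]$ and the constant function $\delta=\bar\delta=\{2\varepsilon\mu/(\pi\sqrt v)\}^{1/2}$. Both volatilities are constant, so the two models lie in $\mathcal M_\varepsilon(v)$ for every $\kappa$. By (A.12), $\vartheta^\pm=\pm\mu\tan Q/(1\pm\delta)$.

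On the time scale $vt/\lambda^2$, the law of $Q$ under $\mathbb P_0$ is that of a fixed positive recurrent diffusion. Its invariant density is $(2/\pi)\cos^2x$ on $(-\pi/2,\pi/2)$, under which $\tan^2$ has mean one. Since $v/\lambda^2\to\infty$, the ergodic theorem gives $\int_0^1\tan^2Q\,dt\to1$ in probability. Hence $\int_0^1\tan Q\,dW\Rightarrow N(0,1)$.

Finally, $V^\pm=v(1\pm\delta)^2$. Lemma A.4 applies with $d^2=4v^2\delta^2/\varepsilon=8\mu v^{3/2}/\pi$. Let $\mu\uparrow z$. □

**Proof of Theorem 3.** (a) Write $h=h_\varepsilon$. With the stated $c$, each term in (A.3) is $O(h^\kappa)$, and $h^\kappa=\varepsilon^{2\kappa/(4\kappa+1)}$. Chebyshev's inequality gives the upper bound.

For the lower bound, use Lemma A.5 with $v=1$, $I=[t_0-h,t_0+h]$ and

$$
\delta_t=kh^\kappa\big(1-|t-t_0|/h\big)^+,\qquad\bar\delta=kh^\kappa,
$$

where $k\in(0,1)$ is fixed. The lemma applies because $\lambda^2\|\delta'\|_\infty=O(h^{3\kappa})$. Both models lie in $\mathcal M_\varepsilon$ because $|\delta_t-\delta_s|\le k|t-s|^\kappa$.

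The right side of (A.11) is at most $C(k^4+h^{4\kappa})$, with $C$ independent of $k$. By Pinsker's inequality, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is below $1-2\alpha$ when $k$ and $\varepsilon$ are small. Then $\mathbb P_+(T\le1)+\mathbb P_-(T>1)>2\alpha$ for every $T$. The two spot variances $(1\pm kh^\kappa)^2$ lie on opposite sides of 1, each at distance greater than $kh^\kappa$. Hence $\rho_0(T;\mathcal M_\varepsilon)\ge kh^\kappa$.

(b) Rescale the window by setting, for $u\in[0,1]$,

$$
\bar X_u=\Delta^{-1/2}(X_{t_0+u\Delta}-Y_{t_0}),\qquad\bar Y_u=\Delta^{-1/2}(Y_{t_0+u\Delta}-Y_{t_0}).
$$

The permitted estimators are exactly the functions of $\bar Y$. The rescaled model lies in $\mathcal M_{\bar\varepsilon}$ and has volatility $\sigma_{t_0+u\Delta}$.

Since $\Delta=o(h_\varepsilon)$, its modulus satisfies $\omega(1)\le K\Delta^\kappa=o(\bar\varepsilon^{1/2})$. So (A.4) holds with $\bar\varepsilon$ in place of $\varepsilon$, and the rescaled integrated variance is $\sigma_{t_0}^2+o_p(\bar\varepsilon^{1/2})$. The upper bound follows from Lemma A.3, as in Theorem 2(b).

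For the lower bound, take the constant-volatility pair from the proof of Theorem 2(b), at noise level $\bar\varepsilon$, and scale it back to the window. Extend each $X^\pm$ to $[0,1]$ with the same constant volatility, using independent Brownian increments. Set the noise to zero before the window and hold it constant afterwards. Both models belong to $\mathcal C$, and the laws of $\bar Y$ are unchanged. Lemma A.4 gives the lower bound $r_\pi(v)$. □
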